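# Replaying Stale Advantages in Proximal Policy Optimization: When Is It Safe?

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to reuse data in Proximal Policy Optimization (PPO) is to keep recent rollouts together with the advantages computed when they were collected. The available theory for these *stale advantages* bounds a single PPO update and does not say whether the iterates converge. We answer this question for tabular policies with a probability floor, exact advantages, and exact maximization of the clipped loss. Among all summable, non-increasing ways of weighting data by age, PPO with vanilla importance weights converges on every MDP *if and only if the weights are geometric*. With weights $\beta^n$, no update lowers the value of any state, and a near-optimal policy is found in $\widetilde O\big(1/(\epsilon(1-\beta)(1-\gamma))\big)$ iterations, where $\epsilon$ is the clip range. With any other weights, including every sliding window of length at least two, there is an open set of MDPs on which the method cycles forever from the uniform policy. Once per cycle, a single update takes the return from almost $1$ to almost $0$. This happens for every clip range, and the balance heuristic does not repair any finite window.

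## 1 Introduction

PPO [Schulman et al., 2017] is among the most widely used policy optimization methods. In its idealized tabular form it never makes the policy worse [see Kuba et al., 2022]. It also throws away each batch of data after one iteration, which has prompted many attempts to equip it with a replay buffer.

Queeney et al. [2021] reuse a window of recent batches and re-estimate their advantages for the current policy. A cheaper option is to keep the old advantages [Lin et al., 2025; Wang and Yang, 2026]. Montenegro et al. [2026] isolate this option in two algorithms, $\omega$-PPO-U and $\omega$-PPO-BH. These average the clipped loss over the last $\omega$ batches, with vanilla or balance-heuristic (BH) importance weights. In their experiments, moderate windows help and large windows can hurt. Their policy improvement bounds contain a staleness penalty that the update cannot control, so they recommend keeping the policies in the window close. A one-step bound cannot tell whether this penalty accumulates, or whether a different buffer would avoid it.

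Existing convergence results do not decide this either. Analyses of clipped PPO treat reuse within a single batch [e.g., Huang et al., 2024; Doering et al., 2026]. Zheng et al. [2026] bound gradient norms for policy gradient with replay. Peng et al. [2026] bound the average regret of dual averaging with stale advantages, using a growing window and a stability assumption on the policy path. Recency-weighted replay has been studied empirically [Korniak et al., 2026], and Ma et al. [2026] propose an exponential age decay. Cycles are known for asynchronous and optimistic policy iteration [Williams and Baird, 1993; Bertsekas and Tsitsiklis, 1996; Chen, 2026] and for Monte Carlo control [Oliviers and Vinnicombe, 2026]. Those examples concern greedy policies computed from partially updated value tables, with no trust region.

**Original Contribution.** We let a batch of age $n$ enter the loss with weight $w_n$ and determine which weights are safe.

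- **Geometric reuse is safe.** For $w_n=\beta^n$, PPO with vanilla importance weights improves monotonically, with no staleness penalty. It converges globally, in a number of iterations that is nearly linear in both the memory and the horizon (Section 3.1).
- **All other reuse can collapse.** For any other weights, and for BH with any nontrivial finite window, the learning curve can follow an arbitrary prescribed sawtooth forever (Section 3.2).
- **From a wrong move to a cycle.** The proof turns one misdirected update at a single state into a periodic orbit of a whole MDP. Advantages and state occupancies must be realized simultaneously, since the loss depends on both (Appendices A.3–A.5).

Appendix A contains all proofs.

## 2 Preliminaries

**Notation.** We write $[\![m,n]\!]=\{m,\dots,n\}$. The vectors $e_j$ form the standard basis, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. Products and quotients of vectors are entrywise.

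**Markov Decision Processes.** An MDP has a finite state set, action sets $\mathcal A_s\subseteq\mathcal A$ with $2\le|\mathcal A|<\infty$, a transition kernel $P$, rewards $r(s,a)\in[0,1]$, and a discount $\gamma<1$. Its initial distribution $\mu$ satisfies $\mu_{\min}=\min_s\mu(s)>0$. Put $H=1/(1-\gamma)$. For a policy $\pi_k$, let $V_k$, $Q_k$ and $A_k=Q_k-V_k$ be its value, action-value and advantage functions. Its return is $J(\pi_k)=\langle\mu,V_k\rangle$, and its occupancy is $d_k(s)=\sum_{t\ge0}\gamma^t\Pr(s_t=s)\in[\mu_{\min},H]$.

**Policy Class.** Exact maximization of the clipped loss can give an action probability zero, after which it is never sampled again. We therefore fix a floor $0<\delta\le1/(2|\mathcal A|)$ and use the class $\Pi_\delta$ of policies with $\pi(a|s)\ge\delta$. Its Bellman operator is
$$\mathcal BV(s)=\delta\sum_aQ(s,a)+(1-\delta|\mathcal A_s|)\max_aQ(s,a),\qquad Q=r+\gamma PV. \tag{1}$$
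This is a monotone $\gamma$-contraction, and its fixed point $V^\star_\delta$ is the optimal value over $\Pi_\delta$. By the performance difference lemma [Kakade and Langford, 2002], $V^\star_\delta$ is within $\delta|\mathcal A|H^2$ of the unconstrained optimum.

## 3 Sample Reuse with an Age Profile

An *age profile* is a summable sequence $1=w_0\ge w_1\ge\dots\ge0$. Fix a clip range $\epsilon\in(0,1)$. At iteration $k$, the population loss at state $s$ is
$$F_k(\pi)=\sum_{j=0}^kw_{k-j}\,d_j(s)\sum_a\pi_j(a|s)\min\left\{\frac{\pi(a)}{q_{k,j}(a|s)}A_j(s,a),\ \operatorname{clip}\!\Big(\frac{\pi(a)}{q_{k,j}(a|s)},1-\epsilon,1+\epsilon\Big)A_j(s,a)\right\}. \tag{2}$$
The *anchor* $q_{k,j}$ distinguishes the two algorithms:
$$\text{PPO-U: }\ q_{k,j}=\pi_j,\qquad\qquad\text{PPO-BH: }\ q_{k,j}=\frac{\sum_{i\le k}w_{k-i}\,\pi_i}{\sum_{i\le k}w_{k-i}}.$$
The initial policy $\pi_0$ is uniform. The next policy $\pi_{k+1}(\cdot|s)$ is the maximizer of the concave function $F_k$, subject to the floor, that is nearest to $\pi_k(\cdot|s)$.

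The window $w_n=\mathbb 1\{n<\omega\}$ gives the population losses of $\omega$-PPO-U and $\omega$-PPO-BH, up to normalization. We call a profile *geometric* if $w_n=\beta^n$ for some $\beta\in[0,1)$. The case $\beta=0$ is ordinary PPO.

### 3.1 Geometric Sample Reuse

**Theorem 1.** *Run PPO-U with $w_n=\beta^n$ on any MDP, and let $\tau=1/(1-\beta)$. Then $V_{k+1}(s)\ge V_k(s)$ for all $k$ and $s$. For every $\alpha\in(0,1)$, we have $\|V^\star_\delta-V_k\|_\infty\le\alpha$ as soon as*
$$k\ \ge\ C\,\frac{\tau H}{\epsilon}\,\log\frac1\delta\,\log^3\frac{2\tau H}{\mu_{\min}\alpha},$$
*where $C$ is an absolute constant.*

We make three observations. First, nothing is assumed about the distance between the stored policies. The numbers of states and actions affect the rate only through the logarithms of $\mu_{\min}$ and $\delta$.

Second, monotonicity comes from the identity $F_k=(\text{fresh loss})+\beta F_{k-1}$. The current policy already maximizes $F_{k-1}$, so the old data can resist a move but cannot profit from one. This is the comparison behind the "be the leader" argument of Kalai and Vempala [2005]. The rate requires showing that the resistance does not last.

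Third, a buffer has the geometric profile in expectation if each stored sample is deleted with probability $1/\omega$ at every iteration. Its expected size then tends to that of a window of length $\omega$.

### 3.2 Non-Geometric Sample Reuse

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and $\delta\in(0,1/4]$. Consider either*

- *PPO-U with a profile that is not geometric, or*
- *PPO-BH with a finitely supported profile such that $w_1>0$.*

*There are integers $0\le L<N-1$ with the following property. For all $0<y_0<\dots<y_{N-1}<1$ and $\alpha>0$, there is an MDP with $|\mathcal A|=2$ on which*
$$|J(\pi_k)-y_k|<\alpha\quad\text{for }k<N,\qquad\qquad\pi_{k+N-L}=\pi_k\quad\text{for }k\ge L.$$
*Its only reward is a single payment of $1$ on reaching a goal. The policy sequence is unchanged by all sufficiently small perturbations of $(r,P,\mu,\gamma)$.*

Take $y_{N-1}$ close to $1$ and all the other $y_k$ close to $0$. The algorithm then finds an almost perfect policy once per period and loses it at the next update. The two theorems give a complete classification for PPO-U.

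**Corollary 3.** *For PPO-U, the following are equivalent:*

1. *The profile is geometric.*
2. *$J(\pi_k)$ is non-decreasing on every MDP.*
3. *$J(\pi_k)$ converges on every MDP.*
4. *$V_k\to V^\star_\delta$ on every MDP.*

First, a window fails because of how it evicts data. Take $\omega=2$ and an action at the floor whose policy gradients in three consecutive iterations are $-1,\frac12,-\frac14$. The first batch blocks the second. When the first is evicted, the second raises the action's probability, although the fresh data say to lower it. Every non-geometric profile admits a wrong move of this kind.

Second, one wrong move is far from a cycle, because the MDP itself must keep producing these gradients. As in Chen [2026], we prescribe an orbit and then realize it. A set of *hub* states regenerates its own periodic values. The hubs are connected through subnetworks that transmit values while passing almost no probability mass back to the hubs. This lets us choose their occupancies separately from their values.

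Third, closeness of the stored policies does not suffice unless it is measured against the horizon. Along the cycle, action $1$ always has probability $\delta$ or $(1+\epsilon)\delta$. Any two policies of the cycle therefore have all their likelihood ratios inside the clip range. This is consistent with the bounds of Montenegro et al. [2026], whose penalties grow with $H$.

## 4 Conclusion

Whether stale advantages are safe in PPO depends on how the buffer forgets. Geometric forgetting preserves monotonic improvement and global convergence at every memory length. Every other profile, even a window of two batches, loses both in the worst case. This suggests replacing first-in-first-out eviction by random eviction.

The results concern population losses maximized exactly over $\Pi_\delta$, and they do not establish a gain in sample complexity. The counterexamples use the floor, are very large, and have $\gamma$ close to $1$, so they do not predict behavior on standard benchmarks. Finite-sample guarantees for random eviction remain open, as does PPO-BH with infinitely supported profiles.

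## A Proofs

### A.1 Proof of Theorem 1

Fix a state and drop it from the notation. For PPO-U we have $F_k=\sum_{j\le k}\beta^{k-j}d_j\ell_j$, where
$$\ell_j(\pi)=\sum_{a:A_j(a)\ge0}A_j(a)\min\{\pi(a),(1+\epsilon)\pi_j(a)\}+\sum_{a:A_j(a)<0}A_j(a)\max\{\pi(a),(1-\epsilon)\pi_j(a)\}.$$
Note that $\ell_j(\pi_j)=0$ and $\ell_j(\pi)\le\langle\pi,A_j\rangle$.

*Monotonicity.* Put $F_{-1}=0$. The policy $\pi_{k+1}$ maximizes $d_k\ell_k+\beta F_{k-1}$, and $\pi_k$ maximizes $F_{k-1}$. Hence
$$d_k\ell_k(\pi_{k+1})\ge\beta\big(F_{k-1}(\pi_k)-F_{k-1}(\pi_{k+1})\big)\ge0.$$
So $\langle\pi_{k+1},A_k\rangle\ge0$ at every state. The policy improvement theorem shows that $V_k$ and $Q_k$ are non-decreasing in $k$.

*Old data cannot stall the update.* Fix $\xi\in(0,1)$ and set
$$M_k=\max_aQ_k(a),\qquad g_k=\mathcal BV_k-V_k,\qquad n=\Big\lceil\tau\log\frac{4\tau H^2}{\mu_{\min}\xi}\Big\rceil,\qquad m=n\Big\lceil\frac{\log(1/\delta)}{\log(1+\epsilon)}\Big\rceil.$$
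We claim that for every $k_0$, some $k\in[\![k_0+1,k_0+m]\!]$ satisfies
$$g_k\le\max\{\xi,\ 2(M_k-M_{k_0})\}. \tag{3}$$

Suppose not. Let $a^\star$ maximize $Q_{k_0}$, and take any $k\in[\![k_0+n,k_0+m]\!]$. By (1),
$$g_k=\sum_b(\pi_k(b)-\delta)(M_k-Q_k(b)).$$
So some action $b$ has $\pi_k(b)>\delta$ and $Q_k(b)\le M_k-g_k$. Also $V_k\le M_k-g_k$. For $j\in[\![k_0,k]\!]$, monotonicity gives
$$Q_j(a^\star)\ge M_{k_0}>M_k-g_k/2,\qquad\max\{Q_j(b),V_j\}\le M_k-g_k.$$
Therefore
$$A_j(a^\star)-\max\{A_j(b),0\}>\xi/2. \tag{4}$$
In particular $b\ne a^\star$, and $e_{a^\star}-e_b$ is a feasible direction at $\pi_k$.

In this direction, every $\ell_j$ has derivative at least $-2H$. By (4), the derivative exceeds $\xi/2$ if $j\ge k_0$ and $\pi_k(a^\star)<(1+\epsilon)\pi_j(a^\star)$. If this held for all $j\in[\![k-n,k-1]\!]$, the derivative of $F_{k-1}$ would exceed $\mu_{\min}\xi/2-2\tau H^2\beta^n\ge0$. That contradicts the optimality of $\pi_k$. Hence
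$$\pi_k(a^\star)\ge(1+\epsilon)\min_{k-n\le j<k}\pi_j(a^\star).$$
By induction, $\pi_k(a^\star)\ge\delta(1+\epsilon)^i$ for $k\in[\![k_0+in,k_0+m]\!]$. So $\pi_{k_0+m}(a^\star)\ge1$, which violates the floor of $b$. This proves (3).

*Comparison with value iteration.* Let $m'=m\lceil4\log(2H/\xi)\rceil$. We claim that
$$V_{k_0+m'}\ge\mathcal BV_{k_0}-\xi. \tag{5}$$
Suppose this fails at our state. The numbers $x_k=\mathcal BV_k-\mathcal BV_{k_0}+\xi$, for $k\in[\![k_0,k_0+m']\!]$, are then non-decreasing, lie in $[\xi,2H]$, and satisfy $x_k<g_k$. Apply (3) starting from any $k'\in[\![k_0,k_0+m'-m]\!]$. It gives some $k\in[\![k'+1,k'+m]\!]$ with
$$x_k<g_k\le2(M_k-M_{k'})\le4(x_k-x_{k'}).$$
The last step uses (1), monotonicity, and $\delta|\mathcal A_s|\le1/2$. Thus $x_{k'+m}>\frac43x_{k'}$. Iterating gives $x_{k_0+m'}>2H$, a contradiction.

By (5) and contraction, $\|V^\star_\delta-V_{tm'}\|_\infty\le\gamma^tH+H\xi$. Take $\xi=\alpha/(2H)$ and $t=\lceil H\log(2H/\alpha)\rceil$. Monotonicity extends the bound to all $k\ge tm'$, and $tm'$ has the stated order. ∎

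### A.2 Runs of a Single State

From now on, the algorithm is one of those in Theorem 2. At a state with actions $\{0,1\}$, put
$$p_k=\pi_k(1|s),\qquad\Delta_k=Q_k(s,1)-Q_k(s,0),\qquad G_k=d_k(s)\Delta_k.$$
Then $A_k(s,a)=(a-p_k)\Delta_k$. Write $\sigma_j=\operatorname{sign}G_j$ and $q=q_{k,j}(1|s)$. On $I=[\delta,1-\delta]$, the loss (2) becomes $F_k=\sum_{j\le k}w_{k-j}\varphi_{k,j}$, with *terms*
$$\varphi_{k,j}(p)=p_j(1-p_j)|G_j|\left[\min\Big\{\frac{\sigma_j(p-q)}{q},\epsilon\Big\}+\min\Big\{\frac{\sigma_j(p-q)}{1-q},\epsilon\Big\}\right].$$
So $p_0=1/2$, and $p_{k+1}$ is determined by the *inputs* $G_0,\dots,G_k$. Multiplying all inputs by one positive constant changes nothing. The formula gives two further facts.

- **(F1)** A term is concave and piecewise linear, with breakpoints independent of $|G_j|$. Its slope is either zero or has sign $\sigma_j$ and modulus in $[\delta|G_j|,|G_j|/\delta]$. The slope is nonzero wherever $\sigma_j(p-q)<\epsilon/2$.
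- **(F2)** Let $\delta^+=(1+\epsilon)\delta$. If $q=p_j=\delta$, the slope on $(\delta,\delta^+)$ is $G_j$. If also $G_j>0$, the slope just to the right of $\delta^+$ is $\delta G_j\le G_j/4$.

By (F1), a term with negative input and anchor $q\le\delta^+$ has negative slope on all of $I$.

Given $L<N$, let $\mathcal K=[\![0,N-1]\!]$ and $T=N-L$. A *signal* is a vector $X\in\mathbb R^{\mathcal K}$, extended by $X_k=X_{k-T}$ for $k\ge N$. We call the iteration index *time*. A *$\theta$-robust run* is a pair of signals $(G,p)$ such that $G$ has no zero entry and every input sequence with $G'_k/G_k\in[1-\theta,1+\theta]$ for all $k$ produces $p$.

**Lemma 4 (library).** *There are $L<N-1$ and $\theta>0$ such that, for every pair $j<i$ in $\mathcal K$, some $\theta$-robust run satisfies*
$$\operatorname{sign}G_j=\operatorname{sign}G_i=\operatorname{sign}(p_i-p_j). \tag{6}$$
*In all these runs, $p_k\in\{\delta,\delta^+\}$ for $k\ge L$.*

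*Proof.* We take $\theta\le1/2$. For PPO-BH, let $\omega$ be the number of nonzero weights. For PPO-U, put $\omega=1$. The newest anchor is then an average of the last $\omega$ probabilities. Let $c=\omega\lceil2/\epsilon\rceil$.

Call iteration $k$ *descending* if $G_k<0$ and $F_k$ has negative slope wherever its newest term does. By (F1), this implies $p_{k+1}\le\max\{\delta,q_{k,k}-\epsilon/2\}$. After $c$ consecutive descending iterations, the last $\omega$ probabilities all equal $\delta$.

*Pairs with $j\le c+1$.* Use the input $1$ before time $j$ and $-M$ from time $j$ on, with $M$ large. Before time $j$, the maximizers form an interval ending at $1-\delta$ that does not depend on the input magnitudes. So $1/2=p_0\le\dots\le p_j$.

For $j\le k<j+c$, only finitely many weights occur. For large $M$, any negative term with nonzero weight and slope outweighs all positive terms, even after perturbation. These iterations are therefore descending, and the signs of all slopes are unaffected by the perturbation. From time $j+c$ on, the newest anchor is $\delta$, and the newest term keeps $p_k=\delta$. Thus $p_i<p_j$ for all $i>j$, which gives (6). These runs are constant from time $2c+1$.

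*Bursts.* The remaining runs use a background input $-\zeta$, with $\zeta\in(0,1)$ small. This brings the last $\omega$ probabilities to $\delta$ by time $c$, whatever the perturbation. From time $c$ on we insert a finite *burst* of inputs, either once or with period $T$.

A burst has inputs $-1$ and $g>0$ at offsets $0$ and $1$, and ends with a *closing input* $-M$. The probability stays at $\delta$ after the first input, so the first two terms are anchored at $\delta$. By (F2), their combined slope on $(\delta,\delta^+)$ at offset $l\ge1$ is
$$S_l=g\,w_{l-1}-w_l,$$
and it drops by at least $\frac34g\,w_{l-1}$ at $\delta^+$. Ignoring terms of size $\zeta$ and earlier bursts for now, the next probability is
$$\delta\quad\text{if }S_l<0,\qquad\qquad\delta^+\quad\text{if }0<S_l\le g\,w_{l-1}/2. \tag{7}$$

A non-geometric profile has $w_1>0$. We use burst A below, together with burst B or burst C.

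- **Burst A** has inputs $(-1,2w_1,-M)$. Here $S_1=g/2$, so the probability is $\delta^+$ at offset $2$.
- **Burst B** is used if $w_m<w_1w_{m-1}$ for some $m$. This covers all finitely supported profiles. Pick $g\in(w_m/w_{m-1},w_1)$ with $S_1,\dots,S_m\ne0$. Then $S_1<0<S_m$. Let $n\ge2$ be the first index with $S_n>0$. Use background inputs until offset $n$, the input $-S_n/2$ at offset $n$, and close at offset $n+1$. The slope at offset $n$ becomes $S_n/2\le g\,w_{n-1}/2$. So the probability rises from $\delta$ at offset $n$ to $\delta^+$ at offset $n+1$, while both inputs there are negative.
- **Burst C** is used otherwise, which happens only for PPO-U. Now $w_l\ge w_1w_{l-1}$ for all $l$, and the inequality is strict for a first index $n\ge2$. Pick $g\in(w_1,\min\{2w_1,w_n/w_{n-1}\})$ with $S_{n+1}\ne0$. Then $S_1,\dots,S_{n-1}>0>S_n$, and $S_l\le(g-w_1)w_{l-1}\le g\,w_{l-1}/2$ for all $l$. Use background inputs until offset $n$, the input $+\zeta$ at offsets $n$ and $n+1$, and close at offset $n+2$. The probability falls from $\delta^+$ at offset $n$ to $\delta$ at offset $n+1$, while both inputs there are positive.

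We now justify ignoring the other terms, by induction on time. Take $M>4(g+2)/\delta^2$. The closing term always has anchor at most $\delta^+$, and its weight is at least that of each earlier term of its burst. By (F1), a closed burst contributes a non-positive slope on $I$ forever, even after perturbation. So the closing input and each later background input produce the probability $\delta$.

Before a burst closes, terms of size $\zeta$ contribute a slope $O(\zeta)$. Earlier bursts contribute $O(\sum_{l\ge T-n-3}w_l)$. The conclusions drawn from (7) rest on finitely many strict slope inequalities. They therefore persist for small $\zeta,\theta$ and large $T$. Taking $T>n+3+\omega$ also ensures that the BH anchor is back at $\delta$ when each burst starts.

*The remaining pairs.* Let $L=2c+n+2$ and $N=L+T$. For $c+2\le j<N$, place burst A at times $j-2,j-1,j$. Use it once if $j<L$, and repeat it with period $T$ if $j\ge L$. Then $p_j=\delta^+$ and $G_j<0$. Every $i\in[\![j+1,N-1]\!]$ has $p_i=\delta$, and it has $G_i<0$ unless $(j,i)=(L,N-1)$.

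For that last pair, repeat burst B or C with period $T$, placing its offset $n+1$ first at time $L$. Time $N-1$ is then offset $n$ of the next burst, so (6) holds. ∎

We fix one run for each pair and call this finite collection the *library*. The rest of the proof uses only (6), robustness, and invariance under scaling.

### A.3 Hub Values

Fix the signal $y$ and the accuracy $\alpha$ of Theorem 2. A *gadget* is a library run $(G,p)$ together with a signal $\Delta$ whose entries have the same signs as those of $G$. Its *advantage signals* are $A^a=(a\mathbf 1-p)\Delta$ for $a\in\{0,1\}$.

**Lemma 5 (hubs).** *There are finitely many gadgets, indexed by $h$, and strictly increasing signals $V^h\in(0,1)^{\mathcal K}$ with $\|V^h-y\|<\alpha$, such that $y$ and all the signals $V^h+A^{h,a}$ lie in the interior of*
$$\mathcal P=\operatorname{conv}\big(\{0,\mathbf 1\}\cup\{V^h\}_h\big).$$

*Proof.* For a unit vector $\nu$, let $\psi(\nu)=\max\{0,\langle\nu,\mathbf 1\rangle\}-\langle\nu,y\rangle$.

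If $\psi(\nu)\le0$, there are $j<i$ with $\nu_j<0<\nu_i$. Otherwise every positive entry of $\nu$ precedes every negative one. Some $x\in(0,1)$ then has $y_k<x$ where $\nu_k>0$ and $y_k>x$ where $\nu_k<0$. This gives $\langle\nu,y\rangle<x\langle\nu,\mathbf 1\rangle$, so $\psi(\nu)>0$.

For such a pair, take its library run. Let $\sigma$ be the common sign in (6), and put $\Delta=\sigma(e_i/\nu_i-e_j/\nu_j)$. Then $\langle\nu,\Delta\rangle=0$, so
$$\langle\nu,A^a\rangle=-\sigma(p_i-p_j)<0\qquad\text{for both }a.$$
Replacing the zero entries of $\Delta$ by small numbers of the right sign gives a gadget with the same strict inequalities.

By compactness, there are finitely many gadgets for which the continuous function $\phi(\nu)=\min_{\text{gadgets}}\max_a\langle\nu,A^a\rangle$ is negative on $\{\psi\le0\}$. So $\max\{\psi,-\phi\}>\kappa$ on the unit sphere, for some $\kappa>0$. Thus every $\nu$ with $\psi(\nu)\le\kappa$ has a gadget with $\langle\nu,A^a\rangle\le-\kappa$ for both $a$.

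Choose $0<\rho<\min\{\kappa,\alpha/2\}$ so that all signals within $2\rho$ of $y$ are strictly increasing and lie in $(0,1)^{\mathcal K}$. For small $t>0$, put $\rho'=\rho+t\kappa/2\le2\rho$. To each $\nu$ with $\psi(\nu)\le\kappa$, attach $V=y+\rho'\nu$ and its gadget, with $\Delta$ multiplied by $t$. Uniformly in $\nu$,
$$\|V+tA^a-y\|^2\le\rho'^2-2\rho't\kappa+O(t^2)=\rho^2-\rho\kappa t+O(t^2)<\rho^2$$
once $t$ is small. Fix such a $t$.

Keep finitely many of these directions $\nu_h$, so that each $\nu$ with $\psi(\nu)\le\kappa$ has $\langle\nu,\nu_h\rangle\ge\rho/\rho'$ for some $h$. For every unit $\nu$ we then have $\max_{X\in\mathcal P}\langle\nu,X\rangle\ge\langle\nu,y\rangle+\rho$. Indeed, some $V^h$ achieves this if $\psi(\nu)\le\kappa$, and $0$ or $\mathbf 1$ does otherwise. Hence $\mathcal P$ contains the ball of radius $\rho$ around $y$. ∎

All points of $\mathcal P$ are non-decreasing on $\mathcal K$, so its interior points are strictly increasing.

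### A.4 Routers and Emulators

We first build an undiscounted network. Its nodes are two terminals, *chance nodes* with one action, and *decision nodes* with two actions. Each decision node is assigned a library run. This defines a *scripted* policy for each time $k$, and all probabilities below refer to these policies.

Every node has a signal as its *label*. The terminals *goal* and *fail* have labels $\mathbf 1$ and $0$. There is one decision node for each $h$, called a *hub*, with label $V^h$. Labels satisfy the Bellman equations in the following way.

- The label of a chance node is the mean of the labels of its successors.
- At a decision node with label $Z$, run $(G,p)$ and *gap* $\Delta$, action $a$ leads to a node labelled $Z+(a\mathbf 1-p)\Delta$.

An *outlet* for $Z\in\mathcal P$ is a chance node labelled $Z$ that jumps to the terminals and hubs according to a convex representation of $Z$.

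A *module* is a finite acyclic network with one entry. It is left through outlets or designated *exits*. Let $R(s)$ be the signal of probabilities of reaching node $s$ from the entry, within the module. The module is *tuned* to a positive signal $f$ if, at each of its decision nodes, $fR(s)\Delta$ is a positive scalar multiple of that node's $G$.

**Lemma 6 (routers).** *Let $X\in\operatorname{int}\mathcal P$, let $f$ be a positive signal, and let $\lambda\in(0,1)$. Let $(W_{km})$ be a stochastic matrix with positive entries and rows indexed by $\mathcal K$. There is a module tuned to $f$, with entry and exits labelled $X$, that takes exit $m$ at time $k$ with probability exactly $(1-\lambda)W_{km}$.*

*Proof.* Take a complete binary tree of decision nodes. All nodes on a level share one run, and each library run is used on $D$ levels. At time $k$, the empirical frequency of action $1$ on the levels of a run tends to that run's $p_k$ as $D\to\infty$. By (6), these limits determine $k\in\mathcal K$.

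So we can assign a guess in $\mathcal K$ to each leaf such that the matrix $C_{kk'}=\Pr_k(\text{guess}=k')$ tends to the identity. For large $D$, the matrix $W'=C^{-1}W$ has positive entries, and its rows sum to one.

Label the root $X$ and give node $s$ the gap $tG/(fR(s))$, with $t>0$ small. This determines all labels, and they tend to $X$ as $t\to0$. Make each leaf, with label $Z$ and guess $k'$, a chance node. It takes exit $m$ with probability $(1-\lambda)W'_{k'm}$. With probability $\lambda$ it moves to an outlet for $X+(Z-X)/\lambda$, which lies in $\mathcal P$ for small $t$. The successor labels have mean $Z$, and $CW'=W$. ∎

**Lemma 7 (emulators).** *Let $X\in\operatorname{int}\mathcal P$, let $f$ be a positive signal, and let $\eta\in(0,1)$. There is a module without exits, tuned to $f$ and with entry labelled $X$, that leads to a hub with probability at most $\eta$ at every time.*

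*Proof.* At time $k$, we steer the label in small random steps towards $X_k\mathbf 1$, which the terminals can realize without hubs.

Choose $b>0$ so that the ball of radius $b$ around $X$ lies in $\mathcal P$, and fix a rational $u\in(0,\eta)$. Suppose that, for some $v\in[u,1]$ and $k\in\mathcal K$,
$$\|Z-vX-(1-v)X_k\mathbf 1\|<ub. \tag{8}$$
Then $Z=vX'+(1-v)X_k\mathbf 1$ with $\|X'-X\|<b$. So $Z\in\operatorname{int}\mathcal P$, and $Z$ has an outlet that leads to a hub with probability at most $v$.

Let $n$ be large, with $un$ an integer, and put $t_*=(1-u)nN$. Constants in $O(\cdot)$ depend only on $X$, $b$, $u$ and the library. Define reference paths by
$$z^k_0=X,\qquad z^k_{t+1}=z^k_t+\frac{X_k-X_j}{n}\,e_j,\qquad j=t\bmod N.$$
The point $z^k_t$ is within $O(1/n)$ of $vX+(1-v)X_k\mathbf 1$, where $v=1-t/(nN)$. The two coincide at $t=t_*$.

*Construction.* We grow a tree of *checkpoints*, starting from the entry at stage $0$. A stage-$t$ checkpoint is *regular* if its label is within $ub/2$ of $z^k_t$ for some $k$. Irregular checkpoints become outlets. Regular checkpoints of stage $t_*$ become the outlets given by (8) with $v=u$.

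Consider a regular checkpoint of stage $t<t_*$, with label $Z$ and reach signal $R$, and let $j=t\bmod N$. Make it the entry of a router for $Z$, tuned to $fR$, with $\lambda=n^{-2}$ and exits $m\in\mathcal K$. The off-diagonal entries of $W$ are $\chi^2$ in row $j$ and $\chi$ in the other rows, where $\chi\le n^{-2}$ is chosen below.

Exit $j$ is a checkpoint of stage $t+1$. Each exit $m\ne j$ is a decision node with the library run $(G,p)$ of the pair $\{m,j\}$, and its two children are checkpoints of stage $t+1$. Its gap $\Delta$ is the scalar multiple of $G/(fR\,W_{\cdot m})$ determined by
$$\Delta_j=\frac{X_m-X_j}{n\,(p_m-p_j)}. \tag{9}$$
Since $X$ is strictly increasing, (6) shows that (9) has the sign of $G_j$, both for $m>j$ and for $m<j$. The multiple is thus positive, so the module is tuned.

For $i\ne j$ we have $W_{jm}/W_{im}\le\chi$. The signal $R$ depends only on the part of the tree already built. We can therefore choose $\chi$, separately at each checkpoint, so that
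$$\|\Delta-\Delta_je_j\|\le n^{-2} \tag{10}$$
at all its exits. Labels of consecutive checkpoints then differ by $O(1/n)$. For large $n$, every checkpoint label satisfies (8), so all the routers and outlets exist.

*Probability of reaching a hub.* Fix a time $k$. A trajectory uses the outlet of some router with probability at most $t_*n^{-2}=O(1/n)$. Outside this event, it can be coupled with the chain on checkpoints that takes exit $m$ with probability $W_{km}$. Let $Z_t$ be the label along that chain.

At each stage the chain takes exit $k$ with probability $1-O(n^{-2})$. If $k\ne j$, the mean increment at that exit is $(p_k\mathbf 1-p)\Delta$. If $k=j$, it is zero. In both cases, (9) and (10) give
$$\mathbb E[Z_{t+1}-Z_t\mid\text{past}]=z^k_{t+1}-z^k_t+O(n^{-2}).$$
Hence $Z_t-z^k_t$, stopped at an outlet, is a martingale plus a term of size $O(1/n)$. The martingale has $O(n)$ increments, each of size $O(1/n)$. By Doob's inequality, $\|Z_t-z^k_t\|$ ever exceeds $ub/2$ with probability $O(1/n)$. Otherwise the chain ends at a regular checkpoint of stage $t_*$.

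A hub is thus reached with probability at most $u+O(1/n)$, which is below $\eta$ for large $n$. ∎

### A.5 Proof of Theorem 2

*The network.* Let $n_H$ be the number of hubs. Give hub $h$ the run $(G^h,p^h)$ and the gap $\Delta^h$ from Lemma 5. Let $f^h$ be a positive multiple of $G^h/\Delta^h$ with entries in $(0,1)$. Having fixed these data, choose a small $\eta\in(0,1/2)$, which is used in every emulator.

Action $1$ of hub $h$ leads to an emulator for $V^h+A^{h,1}$ tuned to $f^hp^h$. Action $0$ leads to an emulator for $V^h+A^{h,0}$ tuned to $f^h(\mathbf 1-p^h)$.

Each hub also has a *feeder*. This is a router for $(V^h+y)/2\in\operatorname{int}\mathcal P$, tuned to $\mathbf 1$, with $\lambda=\eta$ and two exits whose columns of $W$ are $f^h$ and $\mathbf 1-f^h$.

- The first exit moves with equal probabilities to hub $h$ and to an emulator for $y$ tuned to $f^h$.
- The second exit enters an emulator for $(V^h+y)/2$ tuned to $\mathbf 1-f^h$.

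All these modules are separate copies. The initial state is uniform over the entries of the feeders.

*Values.* After a visit to a hub, another hub visit follows with probability at most $\eta$. Modules are acyclic, so every scripted policy reaches a terminal almost surely. The labels solve the Bellman equations, and therefore equal the probabilities of reaching the goal. The gaps are thus the true action-value differences. The return signal is the average of the $(V^h+y)/2$, which is within $\alpha/2$ of $y$.

*Occupancies.* At time $k$, hub $h$ receives mass $(1-\eta)f^h_k/(2n_H)$ directly from the first exit of its feeder. All its other visits come through outlets. The feeders and their emulators contribute at most $2\eta$ in total. The emulators that follow hubs contribute at most $\eta/(1-\eta)\le2\eta$. Since the $f^h$ were fixed before $\eta$,
$$d_k(h)=\frac{f^h_k}{2n_H}\,(1+O(\eta)).$$

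So, for every feeder and every emulator introduced above, the expected number of entries is a constant times the signal to which it is tuned, up to a factor $1+O(\eta)$. The occupancy of a node inside the module is this number times $R(s)$. It therefore has the same relative error, however large the module is. For small $\eta$, every decision node $s$, including the hubs, has a constant $c_s>0$ such that
$$\left|\frac{d_k(s)\Delta_k(s)}{c_s\,G^s_k}-1\right|\le\frac\theta2\qquad\text{for all }k\in\mathcal K, \tag{11}$$
where $G^s$ is the input signal of its run.

*Discounting and perturbations.* Let the goal pay $1$ and move to fail, and let fail be absorbing. All other rewards are zero. As $\gamma\to1$, the values of the $N$ scripted policies and their occupancies at decision nodes tend to the undiscounted ones. For $\gamma<1$, these quantities are continuous in $(r,P,\mu,\gamma)$.

Hence there is a nonempty open set of such data on which (11) holds with $\theta$ in place of $\theta/2$, and on which the scripted returns are within $\alpha$ of $y$. This set contains an MDP with the reward just described and a full-support $\mu$.

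*The algorithm follows the script.* The scripted policy at time $0$ is uniform. Suppose that $\pi_0,\dots,\pi_k$ agree with the script. Each decision node has then received the inputs of its run, up to a common positive factor and relative errors of at most $\theta$. By robustness, $\pi_{k+1}$ also agrees with the script. The script has period $N-L$ from time $L$ on, which completes the proof. ∎
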